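\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\given}{\,|\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\bs}{{\bar\sigma}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\MB}{MB}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\SPN}{SPN}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
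\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bayesian network structure learning can be hard even when local Markov boundary search is easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Aragam (2021) introduced an entropy condition that identifies a directed acyclic graph, and a second condition under which forward greedy search finds the Markov boundary of each node within the preceding layers. Their main theorem states that, under both conditions, a graph on $d$ nodes is learnable in polynomial time when these boundaries have size at most $M\lesssim\log d$. We show that their algorithm is inconsistent under these conditions and that, if sparse parities with noise are hard to learn, no algorithm has the stated guarantee. Under the usual quantitative form of this assumption, time $d^{\Omega(M)}$ is necessary for binary networks with three layers and margins at least $d^{-\delta}$, for any fixed $\delta>0$. Unconditionally, algorithms that inspect approximate marginals of up to $d^{1/10}$ variables need $d^{\Omega(M)}$ of them, even when the margins depend only on $M$. The hard distributions are strictly positive, although some of their conditional probabilities are close to zero. We also give a corrected algorithm that runs in time $d^{M+O(1)}$ with polynomially many samples when $M\lesssim\log d$ and the margins are inverse polynomial. The exponent in the lower bounds is therefore optimal up to a constant factor.
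\end{abstract}

\section{Introduction}
\label{sec:intro}

Many algorithms for learning a Bayesian network build its directed acyclic graph (DAG) one layer at a time. They alternate between two tasks: regressing each remaining node on the layers found so far, and deciding which of the remaining nodes form the next layer. For discrete data, the first task looks like the difficult one, since it contains the search for the relevant variables of an arbitrary function. Under an equal variance or equal entropy assumption, the second task only requires sorting the residuals.

\citet{gao2021} showed that much less than equal entropy is needed for identifiability. It is enough that each node have, in every earlier layer, one ancestor that has smaller conditional entropy and on which it conditionally depends. They also isolated a condition, called possible parent selection (PPS), under which forward greedy search solves the regression task. Their testing-and-masking (TAM) algorithm combines the two ideas. Their Theorem~5.1 asserts that TAM, which runs in polynomial time, recovers the graph whenever the Markov boundaries involved have size $M\lesssim\log d$, and they ask whether this restriction on $M$ can be relaxed.

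In this paper we determine the computational cost of learning under these conditions. The second task turns out to be hard on its own. We construct networks in which greedy search finds every parent once the layers are known, but finding the second layer is as hard as learning a sparse parity with noise. Assuming the latter is hard, polynomial time is impossible for \emph{any} unbounded $M$, so the restriction $M\lesssim\log d$ would have to be tightened.

\subsection{Contributions}
\label{sec:intro:contrib}

Let $\cP(d,M,\gamma)$ be the class of binary models that satisfy the hypotheses of Theorem~5.1 of \citet{gao2021} with all margins at least $\gamma$. As in that theorem, the Markov boundaries are taken within unions of initial layers; see Section~\ref{sec:bg}.
\begin{enumerate}
\item \emph{A hard family} (Proposition~\ref{prop:member}, Corollary~\ref{cor:tam}). We construct three-layer members of this class whose second layer encodes a secret set. On some of them, with $d$, $M$ and $\gamma$ all constant, TAM returns the wrong graph even with infinite data.
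\item \emph{An unconditional lower bound} (Theorem~\ref{thm:query}). For $19\le M\le d^{1/10}$ and $\gamma=2^{-O(M)}$, an algorithm that sees the distribution through marginals of at most $d^{1/10}$ variables needs $d^{\Omega(M)}$ of them. This holds for every positive error tolerance, however small.
\item \emph{A conditional lower bound for all algorithms} (Theorem~\ref{thm:reduction}, Corollary~\ref{cor:time}). We reduce sparse parity with noise to learning this class. Under the usual assumption on that problem, time $d^{\Omega(M)-O(1)}$ is needed for $M\le\log d$ and $\gamma=d^{-\delta}$, for any fixed $\delta>0$. For statistical query algorithms no assumption is needed.
\item \emph{A matching algorithm} (Algorithm~\ref{alg:fix}, Theorem~\ref{thm:upper}). With a different masking statistic, the whole class is learnable in time $d^{M+O(1)}\poly(2^M/\gamma)$ from $\poly(2^M/\gamma)\log d$ samples. The obstacle is thus computational.
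\end{enumerate}
Our examples do not affect the identifiability theorem of \citet{gao2021} or their analysis of PPS.

\subsection{Related work}
\label{sec:intro:related}

Polynomial-time algorithms for equal variance models were given by \citet{ghoshal2017}, \citet{chen2019} and \citet{gao2020}. The PPS procedure is the forward phase of IAMB \citep{tsamardinos2003}. Later work on optimality has concentrated on sample size, for example for equal variance Gaussian models \citep{gao2022} and for polyforests \citep{gao2025}. We know of no earlier computational lower bound under the conditions of \citet{gao2021}.

Finding an optimal network is NP-hard in general \citep{dasgupta1999,chickering2004}, but these results do not address the identifiability and greedy search conditions studied here. Lower bounds on the number of conditional independence tests have been proved under faithfulness \citep{mokhtarian2021,zhang2024,franquesa2026}. They are exponential, with constant base, in a degree or clique parameter. A recent preprint \citep{batched2026} constructs faithful models with different skeletons that agree on every marginal not covering a prescribed set. Our Lemma~\ref{lem:marginal} is a statement of the same type.

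The closest lower bounds in technique are those of \citet{bresler2014} and \citet{klivans2017}, who plant a parity in an undirected model. There the parity hides the neighbors of a node, which is exactly what the PPS condition forbids. In our setting every parent must be informative about its child given every subset of the other parents, and some missing parent must always beat every non-parent in the earlier layers. Meeting these requirements while keeping the layers hidden is the main work of the paper.

Our reduction shifts a parity example in order to multiply its label by a function of the secret. This idea comes from circular-secure encryption \citep{applebaum2009}. The statistical query bound uses the Fourier argument of \citet{kearns1998} and \citet{blum1994}.

\section{Preliminaries}
\label{sec:bg}

\paragraph{Notation}
Variables take values in $\{\pm1\}$, logarithms are natural, and we identify nodes with their variables. Thus a conditional distribution is specified by its mean. For $S\subset[N]$ let $\chi_S(x)=\prod_{t\in S}x_t$. The first layer $L_1$ of a DAG $G$ on $V=[d]$ is its set of roots, and $L_{j+1}$ is the set of roots that remain after $A_j:=L_1\cup\dots\cup L_j$ is deleted, with $A_0=\emptyset$. The number of layers is the depth. For $k\notin A$, the Markov boundary $\MB(X_k;A)$ is the minimal $m\subset A$ such that $X_k$ is independent of $A\setminus m$ given $m$. It is unique for strictly positive distributions. We write $m_{jk}=\MB(X_k;A_j)$.

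\paragraph{The model class}
Let $\cP(d,M,\gamma)$ consist of the strictly positive distributions on $\{\pm1\}^d$ that have a minimal I-map $G$ satisfying the following.

\begin{condition}
\label{cond:main}
For every $j\ge0$ and $k\notin A_j$:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} If $k\notin L_{j+1}$, then $k$ has an ancestor $i\in L_{j+1}$ with
\[
H(X_k\given A_j)-H(X_i\given A_j)\ge\gamma\qquad\text{and}\qquad I(X_k;X_i\given A_j)\ge\gamma .
\]
\item\label{A2} $|m_{jk}|\le M$.
\item\label{A3} $I(X_k;X_c\given m)\ge2\gamma$ for all $m\subsetneq m_{jk}$ and $c\in m_{jk}\setminus m$.
\item\label{A4} $\max_{c\in m_{jk}\setminus m}I(X_k;X_c\given m)\ge I(X_k;X_\ell\given m)+\gamma$ for all $m\subsetneq m_{jk}$ and $\ell\in A_j\setminus m_{jk}$.
\end{enumerate}
\end{condition}

These are Conditions~1 and~2 of \citet{gao2021}, with their margins $\Delta,\eta,\xi_{jk},\widetilde\Delta_{jk}$ all at least $\gamma$. We impose the PPS condition on the sets $A_j$, which are the sets on which their Theorem~5.1 defines its parameters and on which its proof uses the condition. By their Theorem~3.1, $G$ is determined by the distribution. A learner is given $d$, $M$ and $\gamma$, and must output $G$.

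\paragraph{Testing and masking}
Given $A_j$, TAM finds each $m_{jk}$ by greedy search and scans the remaining nodes in increasing order of $H(X_k\given m_{jk})$. Each unmasked node $i$ that it reaches is put into $L_{j+1}$. It then masks every later node $k$ for which $I(X_k;X_i\given m_{jk})$ reaches a threshold $\omega$. The analysis in Appendix~E.3 of \citet{gao2021} uses the identity
\begin{equation}
\label{eq:false}
I(X_k;X_i\given A_j)=I(X_k;X_i\given m_{jk}),
\end{equation}
which need not hold.

\begin{example}
\label{ex:small}
Let $T$ and $Z$ be independent fair signs, let $W$ be a noisy copy of $T$, and let $Y$ be a noisy copy of $ZW$. Then $\MB(Y;\{T\})=\emptyset$ and $I(Y;Z)=0$, but $I(Y;Z\given T)>0$.
\end{example}

This example violates Condition~\ref{cond:main}. One might therefore hope that the condition implies \eqref{eq:false}, or at least permits some other efficient test. The next two sections show otherwise.

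\section{A network with a hidden layer}
\label{sec:constr}

\subsection{Construction}

Fix a large integer $N$, an even integer $2\le s<N$, a secret set $S\subset[N]$ of size $s$, and small parameters $\theta>0$ and $\nu\ge0$.

There are two \emph{sides} $\sigma\in\{1,2\}$, and $\bs$ denotes the side opposite to $\sigma$. Each side has $4N^3$ \emph{groups}. Each group $b$ has $N$ \emph{pool nodes} $Y_k$, indexed by $k=(b,t)$ with $t\in[N]$. Every pool node has a public list $\Lambda(k)$ of four distinct groups on the opposite side. We call $k=(b,t)$ \emph{upper} if $t\in S$ and \emph{lower} otherwise. Apart from the pool nodes there is one more non-root node, $Z$.

The roots are independent. They are:
\begin{itemize}
\item a mode bit $R$ with $P(R=1)=\theta^6$;
\item four switch bits $U_1,U_1',U_2,U_2'$, each with mean $\theta^2$;
\item a fair sign $W_b$ for each group, and fair signs $T_k,T_k'$ for each pool node.
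\end{itemize}
This uses at most $25N^4$ nodes, and we reach any $d\ge25N^4$ by adding isolated fair signs. Let $F_\sigma=\one[U_\sigma\ne U'_\sigma]$. Let $Q(Z)$ be the set of switch bits, and for $k=(b,t)$ on side $\sigma$ let
\[
Q(k)=\{U_\sigma,U'_\sigma,T_k,T'_k,W_b\}\cup\{W_{b'}:b'\in\Lambda(k)\}.
\]
The conditional means of the non-root nodes are
\begin{align}
\E[Z\given\pa(Z)]&=
\begin{cases}
-\frac12+\theta^2\sum_{p\in Q(Z)}X_p & R=-1,\\
1-\nu & R=1,\ F_1+F_2\ge1,\\
0 & R=1,\ F_1=F_2=0,
\end{cases}\label{eq:Z}\\
\E[Y_k\given\pa(k)]&=
\begin{cases}
\theta^2\sum_{p\in Q(k)}X_p & R=-1,\\
(1-\nu)W_b & R=1,\ F_\sigma=1,\\
\frac12T_kT'_k+\theta\,\Phi_k & R=1,\ F_\sigma=0,
\end{cases}\label{eq:Y}
\end{align}
where
\[
\Phi_k=F_\bs\quad\text{if $k$ is upper},\qquad
\Phi_k=Z\prod_{b'\in\Lambda(k)}\ \prod_{t'\in S}Y_{(b',t')}\quad\text{if $k$ is lower}.
\]
The parents of a node are the variables in its formula. In particular, a lower node has the parents $R$ and $Q(k)$, together with the $4s+1$ factors of $\Phi_k$, which we call its \emph{hidden parents}. The opposite switch bits are not among its parents. Call the distribution $P_{S,\nu}$ and the graph $G_S$. The second layer of $G_S$ consists of $Z$ and the upper nodes, and the third consists of the lower nodes. Hence $G_S$ determines $S$.

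\begin{proposition}
\label{prop:member}
There is an absolute constant $C_0$ such that, if $\theta\le2^{-C_0s}$ and $0<\nu\le\theta^{40}$, then for any lists and any $S$ the distribution $P_{S,\nu}$ belongs to $\cP(d,4s+11,\theta^{20})$ with graph $G_S$.
\end{proposition}

The margin does not depend on $N$, $d$ or $\nu$. The proof is in Appendix~\ref{app:member}.

\subsection{Interpretation}

Each line of \eqref{eq:Y} has its own purpose. The first line, which applies most of the time, lets greedy search find the parents in $Q(k)$.

The second line freezes one side. When side $\bs$ is frozen and $\nu=0$, the parity $\Phi_k$ of a lower node on side $\sigma$ equals one. When neither side is frozen, it has mean zero. So each hidden parent is evidence about $F_\bs$, and is thereby informative about its child. This is how a parity can satisfy \ref{A3}. Since $F_\bs$ is split between two nearly fair switch bits, neither bit competes with a hidden parent in \ref{A4}. None of this reveals $S$, because upper nodes are given the same dependence on $F_\bs$ directly.

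For $\nu=0$, the secret matters only on the event
\[
\cE=\{R=1,\ F_1=F_2=0\}.
\]
There, a lower node is correlated with $Z$ given the roots, as \ref{A1} requires. But the sign of this correlation is a secret parity of the bits $T,T'$, as in Example~\ref{ex:small}. Two sides are used because a node must depend directly on the switch that freezes it, and only indirectly on the switch that freezes its hidden parents.

\section{Lower bounds}
\label{sec:lower}

\subsection{Algorithms based on marginals}

A \emph{marginal query} with tolerance $\tau$ names a set of at most $d^{1/10}$ variables. The answer is any distribution within total variation distance $\tau$ of their joint law. This covers conditional independence tests, entropies and local scores on sets of that size. Queries may be adaptive and randomized, and computation is free.

\begin{theorem}
\label{thm:query}
There are absolute constants $c,C>0$ such that the following holds for all large $d$, all $19\le M\le d^{1/10}$ and all $\tau>0$. Any algorithm that uses marginal queries of tolerance $\tau$, and recovers $G$ with probability at least $2/3$ for every depth-three member of $\cP(d,M,2^{-CM})$, makes at least $d^{cM}$ queries.
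\end{theorem}

For TAM itself, even exact answers do not help.

\begin{corollary}
\label{cor:tam}
There are constants $d$ and $\gamma>0$ and a depth-three member of $\cP(d,27,\gamma)$ on which TAM, run with exact entropies, PPS threshold $\gamma$ and masking threshold $\omega=\gamma/2$, returns a graph of depth two. With consistent entropy estimators it does so with probability tending to one as the sample size grows.
\end{corollary}

These thresholds are allowed by Theorem~5.1 of \citet{gao2021}, so the conclusion of that theorem fails under Condition~\ref{cond:main}. Both results are proved in Appendix~\ref{app:query}.

\subsection{General algorithms}

In the problem $\SPN(N,s,\rho)$ of learning a sparse parity with noise, one receives independent examples $(x,x_0)$. Here $x$ is uniform on $\{\pm1\}^N$, and the label $x_0\in\{\pm1\}$ satisfies $\E[x_0\given x]=\rho\chi_S(x)$. The parameter $\rho\in(0,1]$ is known, and the goal is to find the set $S$ of size $s$. In running times we count arithmetic operations and tosses of biased coins.

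\begin{theorem}
\label{thm:reduction}
There is an absolute constant $C$ such that the following holds for all large $N$ and all even $2\le s<N$. Let
\[
d\ge25N^4,\qquad M\ge4s+11,\qquad\gamma\le\big(\rho\,2^{-s}/N\big)^{C}.
\]
Suppose an algorithm takes i.i.d.\ samples, runs in time $\cT\le N^{N-1}$, and recovers $G$ with probability at least $2/3$ for every depth-three member of $\cP(d,M,\gamma)$. Then $\SPN(N,s,\rho)$ can be solved with probability at least $1/2$ in time $\poly(d)\,\cT$.
\end{theorem}

The difficulty is that the reduction must treat upper and lower nodes differently without knowing which are which. Appendix~\ref{app:reduction} shows that the parity examples can supply this information implicitly.

The best known algorithms for $\SPN$ at constant noise take time $N^{\Omega(s)}$ for $s\le\log N$ \citep{valiant2015}, and learning juntas and DNF formulas under the uniform distribution reduces to learning sparse parities with noise \citep{feldman2009}. The following is the usual hardness assumption.

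\begin{assumption}
\label{ass:spn}
There is $c>0$ such that every algorithm that solves $\SPN(N,s,1/2)$ with probability at least $1/2$ takes time at least $N^{cs}$, for all large $N$ and all $s\le\log N$.
\end{assumption}

A \emph{statistical query} with tolerance $\tau$ names any function $\psi:\{\pm1\}^d\to[-1,1]$ and receives $\E\psi(X)$ up to additive error $\tau$.

\begin{corollary}
\label{cor:time}
For every $\delta>0$ there is $c_\delta>0$ with the following property. Consider a learner that succeeds with probability at least $2/3$ on the depth-three members of $\cP(d,M,d^{-\delta})$. For infinitely many $d$ and all $19\le M\le\log d$:
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:spn}, its running time is at least $d^{c_\delta M-O(1)}$.
\item If it uses only statistical queries of tolerance $d^{-c_\delta M}$, it makes at least $d^{c_\delta M}$ of them. This part is unconditional.
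\end{enumerate}
\end{corollary}

\section{A matching upper bound}
\label{sec:upper}

\subsection{Algorithm}

Suppose $A_j$ is known, and let $p_w=\E[X_w\given A_j]$. For $w\in A_j$ this is $X_w$. Otherwise it is a function of $m_{jw}$, which PPS finds. We replace the masking statistic of TAM by the family
\begin{equation}
\label{eq:Gamma}
\Gamma_j(k,i,B)=\E\Big[(X_kX_i-p_kp_i)\prod_{w\in B}p_w\Big],\qquad B\subset V\setminus\{i,k\},\quad|B|\le M .
\end{equation}
The product over $B$ is a guess at the sign of $\Cov(X_k,X_i\given A_j)$. It may involve $M^2$ variables, but each of its factors can be estimated separately. Algorithm~\ref{alg:fix} gives the full procedure.

\begin{algorithm}[t]
\caption{TAM with product masking statistics}
\label{alg:fix}
\textbf{Input:} Two independent samples of size $n$, and $M$, $\gamma$.\\
\textbf{Output:} $\wh G$.

\smallskip
Set $\wh A_0=\emptyset$ and $\omega=2^{-M}\gamma^4/32$. For $j=0,1,\dots$, until $\wh A_j=V$:
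\begin{enumerate}
\item For each $k\notin\wh A_j$, run PPS on the first sample. That is, start from $\wh m_{jk}=\emptyset$ and repeatedly add the $\ell\in\wh A_j$ with the largest empirical value of $I(X_k;X_\ell\given\wh m_{jk})$. Stop when this value is at most $\gamma$ or $|\wh m_{jk}|=M$.
\item From the first sample, compute the empirical conditional entropy $\wh h_k$ and conditional mean $\wh p_k$ of $X_k$ given $\wh m_{jk}$, with $\wh p_k=0$ on empty cells.
\item Scan $V\setminus\wh A_j$ in increasing order of $\wh h_k$. On reaching an unmasked node $i$, put it into $\wh L_{j+1}$ with parents $\wh m_{ji}$, and mask each later $k$ with $\max_B|\wh\Gamma_j(k,i,B)|>\omega$. Here $\wh\Gamma_j$ is \eqref{eq:Gamma} with $\wh p$ in place of $p$, averaged over the second sample.
\item Set $\wh A_{j+1}=\wh A_j\cup\wh L_{j+1}$ and clear the masks.
\end{enumerate}
\end{algorithm}

\subsection{Guarantees}

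\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that, for every member of $\cP(d,M,\gamma)$ with $M\ge1$ and $\gamma\le1$, Algorithm~\ref{alg:fix} returns $G$ with probability at least $1-\epsilon$ provided
\[
n\ge(2^M/\gamma)^{C}\log(d/\epsilon).
\]
Its running time is $d^{M+O(1)}n$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $M=\lfloor\log d\rfloor$ and $\gamma=d^{-\delta}$, polynomially many samples suffice, while under Assumption~\ref{ass:spn} the optimal running time is $d^{\Theta(\log d)}$. Each statistic in the algorithm depends on $O(M^2)$ variables. So for $M\le\log d$ and small enough tolerance, Theorem~\ref{thm:query} is also tight up to the constant in the exponent.

\begin{remark}
\label{rem:easy}
Each of three further restrictions restores time $\poly(d,2^M,1/\gamma)$.
\begin{itemize}
\item If \ref{A1} is strengthened by requiring $I(X_k;X_i\given m_{jk})\ge\gamma$, then the original masking test is valid, since this quantity vanishes for distinct $i,k\in L_{j+1}$.
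\item If the depth is at most two, this strengthening is automatic, since \ref{A1} only concerns $j=0$. So three is the smallest hard depth.
\item If $H(X_k\given\pa(k))$ is the same for all $k$, then $L_{j+1}$ is the set of minimizers of $H(X_k\given A_j)$, with gap $\gamma$, and no masking is needed.
\end{itemize}
The last point shows that the hardness is the price of weakening equal entropy to \ref{A1}.
\end{remark}

\section{Conclusion}
\label{sec:conc}

Efficient Markov boundary search and entropy-based identifiability do not combine to give efficient structure learning. Under the conditions of \citet{gao2021} with $M\le\log d$, the number of marginal queries needed is $d^{\Theta(M)}$. For inverse polynomial margins the same is true of the running time, if sparse parities with noise are hard. Our examples use conditional probabilities that are below the learner's resolution, as Condition~\ref{cond:main} permits. We do not know whether the lower bounds persist when all conditional probabilities are bounded away from zero. It is also open whether the bound for general algorithms holds with margins independent of $d$.

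\appendix

\section{Proof of Proposition~\ref{prop:member}}
\label{app:member}

Throughout this appendix, $K$ denotes a quantity of size $2^{O(s)}$ that may change from line to line. The constant $C_0$ is chosen last, so that $K\theta$ is small for each of the finitely many bounds $K$ that occur. A pool node $k=(b,t)$ is always taken to lie on side $\sigma$.

We first name the candidate Markov boundaries. The hidden parents of a lower node are independent given $A_1$, and $s$ is even. Hence, on the event $\{R=1,F_\sigma=0\}$,
\begin{equation}
\label{eq:Phi}
\E[\Phi_k\given A_1]=(1-\nu)^{4s+1}F_\bs .
\end{equation}
It follows that, for every $\nu\ge0$, the conditional mean of a node given $A_j$ depends only on the corresponding set
\[
m_{1Z}=\{R\}\cup Q(Z),\qquad m_{1k}=\{R,U_\bs,U'_\bs\}\cup Q(k),\qquad m_{2k}=\pa(k)\quad\text{($k$ lower)}.
\]
These sets have sizes $5$, $12$ and $4s+11$. We verify the required inequalities for them at $\nu=0$. In Appendix~\ref{app:member:pos} we pass to $\nu>0$ and confirm that they are the Markov boundaries.

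\subsection{Preliminary bounds}

For signs $X,X'$ and an assignment $y$ to a set $m$, define
\[
D_y(X,X')=P(y)\,\E[XX'\one_y]-\E[X\one_y]\,\E[X'\one_y]=P(y)^2\Cov(X,X'\given y).
\]
Each cell of the joint law of two signs differs from the product of its marginals by $|\Cov|/4$. Pinsker's inequality and the bound of relative entropy by $\chi^2$ therefore give
\begin{align}
I(X;X'\given m)&\ge\tfrac12P(y)\Cov(X,X'\given y)^2\ge\tfrac12D_y^2,\label{eq:pinsker}\\
I(X;X'\given m=y)&\le\frac{\Cov(X,X'\given y)^2}{\Var(X\given y)\Var(X'\given y)}.\label{eq:chi}
\end{align}
We also use the standard continuity bound
\begin{equation}
\label{eq:cont}
|x\log x-x'\log x'|\le\sqrt{|x-x'|},\qquad x,x'\in[0,1].
\end{equation}

The next lemma reduces quantitative bounds to identifying a single coefficient.

\begin{lemma}
\label{lem:poly}
Let $m\subset m_{jk}$ and $c\in A_j$. Then $D_y(X_k,X_c)$ is a polynomial in $\theta$. If its coefficient of $\theta^e$ is nonzero, then $|D_y|\ge\theta^e/K$. If it is divisible by $\theta^e$, then $|D_y|\le K\theta^e$.
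\end{lemma}

\begin{proof}
The variables involved lie in an ancestral set of $O(s)$ nodes. Every entry of a conditional probability table is a polynomial in $\theta$ whose coefficients lie in $\frac14\mathbb Z$ and have absolute sum $O(1)$. So the coefficients of $D_y$ have absolute sum at most $K$, and each nonzero one has absolute value at least $1/K$. This gives the second claim. For the first, let $i\le e$ be the degree of the lowest nonzero term. Then $|D_y|\ge\theta^i(1/K-K\theta)\ge\theta^e/(2K)$.
\end{proof}

Let $P^-$ and $P^+$ be the laws given $R=-1$ and $R=1$, so that $P=(1-\theta^6)P^-+\theta^6P^+$. Superscripts on $\E$, $\Cov$ and $D_y$ refer to these laws. Call $y$ \emph{common} if it does not set $R=1$. For common $y$, the polynomials $D_y$ and $D^-_y$ agree modulo $\theta^6$.

We record three facts about $P^-$. First, all its probabilities are even polynomials in $\theta$. Second, at $\theta=0$ it is a product measure in which $R=-1$, the node $Z$ has mean $-1/2$, and all other nodes are fair. Third, for a non-root $k$, and for $c$ and $m$ not involving $k$,
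\begin{equation}
\label{eq:linear}
\Cov^-(X_k,X_c\given y)=\theta^2\sum_{p\in Q(k)}\Cov^-(X_p,X_c\given y).
\end{equation}
This holds because under $P^-$ the non-roots are independent given the roots, with the linear means in \eqref{eq:Z} and \eqref{eq:Y}.

\subsection{Every boundary node is informative}
\label{app:member:A3}

Fix $j\in\{1,2\}$, $k\notin A_j$, $m\subsetneq m_{jk}$ and $c\in m_{jk}\setminus m$. We show that
\begin{equation}
\label{eq:A3}
I(X_k;X_c\given m)\ge\theta^{18}/K .
\end{equation}
When $k$ is a pool node, the \emph{reference assignment} sets every variable of $m$ to $1$, except that it sets $U'_\bs=-1$ if $U'_\bs\in m$.

\paragraph{Case 1: $c\in Q(k)$.}
Take any common $y$. At $\theta=0$ the sum in \eqref{eq:linear} equals one, so the coefficient of $\theta^2$ in $D_y$ is nonzero. By Lemma~\ref{lem:poly} and \eqref{eq:pinsker},
\begin{equation}
\label{eq:public}
I(X_k;X_c\given m)\ge\theta^4/K .
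\end{equation}

\paragraph{Case 2: $k$ is the node $Z$ and $c=R$.}
For any $y$ we have $\E[Z\given y,R=1]\ge0$ and $\E[Z\given y,R=-1]\le-1/4$. Since $R$ is independent of $m$, this gives $\Cov(Z,R\given y)\ge\theta^6/4$. Now apply \eqref{eq:pinsker}.

\paragraph{Case 3: $j=1$, $k$ is a pool node, and $c\in\{U_\bs,U'_\bs\}$.}
Let $c'$ be the other bit of this pair and $y$ the reference assignment. By \eqref{eq:Phi}, the only term of $\E[Y_k\given A_1]$ that involves $X_c$ is $\theta\one[R=1](1-F_\sigma)(1-X_cX_{c'})/2$. The roots are independent, so
\[
|\Cov(Y_k,X_c\given y)|=\frac\theta2\,P(R=1\given y)\,P(F_\sigma=0\given y)\,\Var(X_c)\,\big|\E[X_{c'}\given y]\big|\ge\frac{\theta^3}{8}P(R=1\given y).
\]
Since $P(y)P(R=1\given y)^2\ge\theta^{12}/K$, the bound \eqref{eq:pinsker} gives \eqref{eq:A3}.

\paragraph{Case 4: $j=2$, and $c=(b',t')$ is a hidden parent with $W_{b'}\notin m$.}
Take any common $y$. Applying \eqref{eq:linear} to $k$ and then to $c$ gives
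\[
\Cov^-(Y_k,X_c\given y)=\theta^4\sum_{p\in Q(k)}\sum_{p'\in Q(c)}\Cov^-(X_p,X_{p'}\given y).
\]
At $\theta=0$ the double sum is the size of $(Q(k)\cap Q(c))\setminus m$, a set that contains $W_{b'}$. So the coefficient of $\theta^4$ in $D_y$ is nonzero, and \eqref{eq:A3} follows.

\medskip
In the remaining cases $k$ is a pool node, and $c$ is $R$, or $Z$, or a hidden parent $(b',t')$ with $W_{b'}\in m$. Write $\E^+[Y_k\given A_j]=f+\theta g$, where
\[
f=F_\sigma W_b+\tfrac12(1-F_\sigma)T_kT'_k,\qquad
g=\begin{cases}(1-F_\sigma)F_\bs&j=1,\\(1-F_\sigma)\Phi_k&j=2.\end{cases}
\]
Let $y$ be the reference assignment. Obtain $\bar y$ from it by negating whichever of $W_b$ and $T_k$ lie in $m$. Under $P^+$, the pair $(W_b,T_k)$ is uniform and is jointly independent of the switch bits and the other variables of $m_{jk}$. Negating the pair negates $f$. So for any function $h$ of those other variables,
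\begin{equation}
\label{eq:flip}
\E^+[h\one_y]=\E^+[h\one_{\bar y}],\qquad
\E^+[Y_kh\one_y]+\E^+[Y_kh\one_{\bar y}]=2\theta\,\E^+[gh\one_y].
\end{equation}
Under $P^+(\cdot\given y)$ there are three possibilities.
\begin{enumerate}[label=(\alph*)]
\item If $F_\sigma=1$, then $g=0$.
\item If $F_\sigma=0$ and $F_\bs=1$, then $g=X_c=1$. This has probability $\pi_1\ge1/K$.
\item If $F_\sigma=F_\bs=0$ and $j=1$, then $g=0$. If $F_\sigma=F_\bs=0$ and $j=2$, then the hidden parents outside $m$ are independent fair signs and $g$ is their product. So $g$ and $gX_c$ have nonnegative means. For $j=2$ this has probability $\pi_0\ge1/K$.
\end{enumerate}
These statements also hold at $\theta=0$.

\paragraph{Case 5: $R\in m$.}
Then $j=2$ and $c$ is a hidden parent. In (c), both $g$ and $X_c$ have mean zero. Therefore
\[
\E^+[g\given y]=\pi_1,\qquad\E^+[gX_c\given y]\ge\pi_1,\qquad\E^+[X_c\given y]\le1-\pi_0,
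\]
and $\Cov^+(g,X_c\given y)\ge\pi_0\pi_1$. By \eqref{eq:flip},
\[
\Cov(Y_k,X_c\given y)+\Cov(Y_k,X_c\given\bar y)\ge2\theta\pi_0\pi_1 .
\]
Since $P(y)=P(\bar y)\ge\theta^6/K$, the bound \eqref{eq:pinsker} gives
\begin{equation}
\label{eq:hidden}
I(Y_k;X_c\given m)\ge\theta^8/K .
\end{equation}

\paragraph{Case 6: $R\notin m$.}
Expanding the mixture gives $D_y=(1-\theta^6)^2D^-_y+\theta^6(1-\theta^6)D^\times_y+\theta^{12}D^+_y$, where
\begin{align*}
D^\times_y={}&P^-(y)\,\E^+[Y_kX_c\one_y]-\E^-[X_c\one_y]\,\E^+[Y_k\one_y]\\
&+P^+(y)\,\E^-[Y_kX_c\one_y]-\E^+[X_c\one_y]\,\E^-[Y_k\one_y].
\end{align*}
Since $D^-_y$ is even, the coefficient of $\theta^7$ in $D_y$ equals the coefficient of $\theta$ in $D_y^\times$. The last two terms of $D_y^\times$ are divisible by $\theta^2$. Let $\mu\in\{-1,-\frac12,0\}$ be the mean of $X_c$ under $P^-$ at $\theta=0$. At $\theta=0$ we have $P^-(y)=P^-(\bar y)$ and $\E^-[X_c\one_y]=\E^-[X_c\one_{\bar y}]=\mu P^-(y)$. So by \eqref{eq:flip}, the coefficient of $\theta^7$ in $D_y+D_{\bar y}$ is
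\[
2P^-(y)\,\E^+\big[g\,(X_c-\mu)\one_y\big]\Big|_{\theta=0}.
\]
This is positive by (a)--(c), because $\mu\le0$. Applying Lemma~\ref{lem:poly} to $y$ or to $\bar y$ gives $I(Y_k;X_c\given m)\ge\theta^{14}/K$. This completes the proof of \eqref{eq:A3}.

\subsection{Greedy search selects a boundary node}

For $j=1$, a root outside $m_{1k}$ is independent of $(X_k,m_{1k})$. So the gap in \ref{A4} follows from \eqref{eq:A3}.

Now let $j=2$, let $k$ be lower, and fix $m\subsetneq\pa(k)$ and $\ell\in A_2\setminus\pa(k)$. Under $P^-$, each node other than $R$ takes each value with probability at least $1/8$ given its parents. So for common $y$, each value of $Y_k$ and of $X_\ell$ has probability at least $1/K$ given $y$, and $P(y)\ge1/K$. By \eqref{eq:chi},
\begin{equation}
\label{eq:common}
I(Y_k;X_\ell\given m=y)\le K\,D_y(Y_k,X_\ell)^2\qquad\text{for common }y.
\end{equation}

\paragraph{Case 1: $Q(k)\not\subset m$.}
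With $c=\ell$, the sum in \eqref{eq:linear} is even in $\theta$ and vanishes at $\theta=0$. Hence $\theta^4$ divides $D_y$ for common $y$. The other assignments have total probability at most $\theta^6$. Thus $I(Y_k;X_\ell\given m)\le K\theta^6$, whereas a missing member of $Q(k)$ achieves $\theta^4/K$ by \eqref{eq:public}.

\paragraph{Case 2: $Q(k)\subset m$ and $R\notin m$.}
Every $y$ is common, and $D^-_y=0$ by \eqref{eq:linear}. So $\theta^6$ divides $D_y$, and \eqref{eq:common} gives $I(Y_k;X_\ell\given m)\le K\theta^{12}$.

We compare this with $R$. Let $y$ set $U'_\sigma=-1$ and all other variables of $m$ to $1$. Given $y$ and $R=1$, we have $Y_k=W_b=1$ surely. By considering the event that both sides are frozen, $P(y,R=1)\ge\theta^6/K$. Conditional mutual information is an average of nonnegative relative entropies, and keeping one of them gives
\[
I(Y_k;R\given m)\ge P(y,R=1)\log\frac1{P(Y_k=1\given y)}\ge\theta^6/K .
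\]

\paragraph{Case 3: $Q(k)\cup\{R\}\subset m$.}
Some hidden parent is missing, and it achieves $\theta^8/K$ by \eqref{eq:hidden}. If $y$ sets $R=-1$ or $F_\sigma=1$, then $y$ determines $\E[Y_k\given A_2]$, so $I(Y_k;X_\ell\given m=y)=0$. On the event $\{R=1,F_\sigma=0\}$, we claim that
\[
\mu_\ell:=\E[X_\ell\given\pa(k),F_\bs]\quad\text{satisfies}\quad|\mu_\ell|\le\theta .
\]
On this event the hidden parents depend on the roots only through $F_\bs$, the bits $W_{b'}$ with $b'\in\Lambda(k)$, and their own products $TT'$. We check each type of node $\ell$.
\begin{itemize}
\item An opposite switch bit has $\mu_\ell=(1-F_\bs)\,2\theta^2/(1+\theta^4)$.
\item Any other root has $\mu_\ell=0$. For the bits $T,T'$ of a hidden parent, this is because each is independent of their product.
\item An upper node on side $\sigma$ has $\mu_\ell=\theta F_\bs$.
\item An upper node on side $\bs$ lies in a group $b''\notin\Lambda(k)$. Its mean given the roots is $W_{b''}$ or $T_\ell T'_\ell/2$, so $\mu_\ell=0$.
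\end{itemize}
This proves the claim. For $y$ in this event it follows that
\[
|\Cov(Y_k,X_\ell\given y)|=\theta\,|\Cov(\Phi_k,\mu_\ell\given y)|\le\theta^2,
\]
and both conditional variances are at least $1/2$. The event has probability at most $\theta^6$, so \eqref{eq:chi} gives $I(Y_k;X_\ell\given m)\le4\theta^{10}$.

\medskip
In all three cases the gap in \ref{A4} is at least $\theta^8/K$.

\subsection{Identifiability and positivity}
\label{app:member:pos}

For \ref{A1} with $j=0$, use $R$, which is a parent of every non-root. Its entropy tends to zero with $\theta$, while a non-root takes each value with probability at least $1/9$. The mutual information is bounded below by \eqref{eq:A3} with $m=\emptyset$.

For $j=1$ and a lower node $k$, use $Z$. As $\theta\to0$, uniformly in the other parameters, $H(Y_k\given A_1)\to\log2$ and $H(Z\given A_1)$ tends to the binary entropy of $1/4$. So the difference exceeds $1/10$. The event $\cE$ has probability at least $\theta^6/4$, and on it
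\[
\Cov(Y_k,Z\given A_1)=\theta\prod_{c\in\Lambda(k)\times S}\tfrac12T_cT'_c=\pm\theta\,2^{-4s}.
\]
Pinsker's inequality gives $I(Y_k;Z\given A_1)\ge\theta^8/K$.

Thus at $\nu=0$ all the margins are at least $\theta^{18}/K$. In the quantities conditioned on $A_1$, we may replace $A_1$ by the root ancestors of the nodes involved. Then every quantity we have bounded is a signed sum of at most four entropies of variables within an ancestral set of $O(s)$ nodes. Passing to $\nu>0$ changes the law of such a set by $O(s\nu)$ in total variation. By \eqref{eq:cont}, each quantity changes by at most $K\sqrt\nu\le K\theta^{20}$. Hence \ref{A1}, \ref{A3} and \ref{A4} hold with $\gamma=\theta^{20}$.

For $\nu>0$ the distribution is strictly positive. By \ref{A3} with $m=m_{jk}\setminus\{c\}$, no element of a candidate set is redundant. So the candidate sets are the Markov boundaries, which gives \ref{A2}, and $G_S$ is a minimal I-map. \qed

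\section{Proof of Theorem~\ref{thm:query} and Corollary~\ref{cor:tam}}
\label{app:query}

\subsection{Choice of lists}

For a set $J$ of pool nodes, let $\partial J$ be the set of groups that occur in an odd number of the lists $\Lambda(k)$ with $k\in J$. Call the lists \emph{good} if $\partial J\ne\emptyset$ whenever $1\le|J|\le N$.

\begin{lemma}
\label{lem:lists}
Split the groups of each side into four blocks of size $N^3$. Form each list by choosing one group from each opposite block, uniformly and independently. Then the lists are good with probability $1-O(N^{-2})$.
\end{lemma}

\begin{proof}
It suffices to consider sets $J$ within one side. Let $|J|=i$. If $\partial J=\emptyset$, then in each block the $i$ choices can be matched into equal pairs. So $i$ is even, and a union bound over matchings shows that this has probability at most $(i/N^3)^{i/2}$ per block. Each side has at most $(4eN^4/i)^i$ sets of size $i$. The failure probability is therefore at most
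\[
2\sum_{i=2}^N\Big(\frac{4eN^4}{i}\Big)^i\Big(\frac{i}{N^3}\Big)^{2i}\le2\sum_{i\ge2}\Big(\frac{4e}{N}\Big)^i=O(N^{-2}).\qedhere
\]
\end{proof}

From now on the lists are good.

\subsection{The likelihood ratio}

Let $P_*$ be the two-layer model defined by \eqref{eq:Z} and \eqref{eq:Y} with $\nu=0$ and $\Phi_k=F_\bs$ for \emph{every} pool node. It does not depend on $S$. The measures $P_{S,0}$ and $P_*$ coincide outside $\cE$. Indeed, there $\Phi_k$ is used only when $R=1$ and $F_\bs=1$, and then it equals one in both models. Also, coupling the nodes in topological order shows that $P_{S,\nu}$ is within total variation distance $d\nu$ of $P_{S,0}$.

Under $P_*(\cdot\given\cE)$, the node $Z$, all the $Y_k$, all the $T_k$ and all the products $Y_kT_kT'_k$ are mutually independent, and are independent of the mode, switch, group and padding bits. The products have mean $1/2$ and the others are fair. In particular, this law is invariant under \emph{flipping} a pool node $k$, by which we mean negating both $Y_k$ and $T_k$.

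Let $Y_{\partial J}\in\{\pm1\}^N$ have coordinates $\prod_{b\in\partial J}Y_{(b,t)}$. For a set $B$ of nodes, let $t(B)$ be the set of $t\in[N]$ such that $B$ contains $Y_{(b,t)}$, $T_{(b,t)}$ or $T'_{(b,t)}$ for some $b$. On $\cE$, the likelihood ratio of $P_{S,0}$ to $P_*$ is
\begin{equation}
\label{eq:LR}
\cL_S=\prod_{k\text{ lower}}\Big(1+\frac{\theta\,Y_k\Phi_k}{1+\frac12Y_kT_kT'_k}\Big)
=\sum_Ja_J\,\one[t(J)\cap S=\emptyset]\,\chi_S(Y_{\partial J}),
\end{equation}
where $J$ ranges over all sets of pool nodes and
\[
a_J=\prod_{k\in J}\frac{\theta\,Y_kZ}{1+\frac12Y_kT_kT'_k},\qquad|a_J|\le(2\theta)^{|J|}.
\]
The functions $a_J$ do not depend on $S$.

\begin{lemma}
\label{lem:marginal}
Let $B$ be a set of at most $N$ nodes with $S\not\subset t(B)$. Then under $P_*(\cdot\given\cE)$, each term of \eqref{eq:LR} with $J\ne\emptyset$ has conditional mean zero given $B$. Consequently $P_{S,0}$ and $P_*$ have the same marginal on $B$.
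\end{lemma}

\begin{proof}
Let $J\neq\emptyset$ and $t(J)\cap S=\emptyset$. It suffices to find a flip that fixes the variables in $B$ and negates the term. If some $k\in J$ has $Y_k,T_k\notin B$, flip $k$. This negates $a_J$ and preserves $\chi_S(Y_{\partial J})$. Otherwise $|J|\le|B|\le N$, so there is a group $b\in\partial J$. Choose $t\in S\setminus t(B)$ and flip $(b,t)$. This negates $\chi_S(Y_{\partial J})$ and preserves $a_J$.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Let $N=\lfloor(d/25)^{1/4}\rfloor$, so that $d^{1/10}\le\sqrt N$ for large $d$. Let $s$ be the largest even integer with $4s+11\le M$, so that $M/13\le s<N$. Set $\theta=2^{-C_0s}$ and $\nu=\min(\theta^{40},\tau/d)$. By Proposition~\ref{prop:member}, every $P_{S,\nu}$ lies in $\cP(d,M,2^{-CM})$ with $C=5C_0$. The marginals of $P_{S,0}$ are valid answers for it.

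Draw $S$ uniformly, and fix the random choices of an algorithm that makes $q$ queries. Run it with answers from $P_*$. The resulting queries and output do not depend on $S$. For each such query $B$,
\[
\Pr\big(S\subset t(B)\big)\le(|B|/N)^s\le N^{-s/2}.
\]
Unless one of these events occurs, Lemma~\ref{lem:marginal} shows that the run with answers from $P_{S,0}$ is identical. The graphs $G_S$ are distinct, so the success probability is at most $qN^{-s/2}+\binom Ns^{-1}$. Hence $q\ge N^{s/2}/2\ge d^{cM}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tam}]
Take $s=4$, a large constant $N$, $\theta=2^{-4C_0}$ and $\gamma=\theta^{20}$. TAM finds $L_1$, because \eqref{eq:false} holds trivially for $j=0$. It then finds every $m_{1k}$. In the next scan, each masking statistic depends on a set $B=\{k,i\}\cup m_{1k}$ with $|B|\le14$ and $|t(B)|\le2<s$. By Lemma~\ref{lem:marginal}, at $\nu=0$ it has the same value as under $P_*$. That value is zero, since in $P_*$ the set $m_{1k}$ is the parent set of $k$ and $i$ is not a descendant of $k$. By continuity, all these statistics are below $\gamma/4$ for small $\nu>0$. So nothing is masked, and all the non-roots are placed in the second layer. The inequalities that determine this output are strict, which gives the statement about consistent estimators.
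\end{proof}

\section{Proof of Theorem~\ref{thm:reduction} and Corollary~\ref{cor:time}}
\label{app:reduction}

Set $\theta=2^{-C_0s}\rho/(16N^5)$. There are $n_0=8N^4$ pool nodes, so $2\theta n_0\le\rho/N$. Let $\widetilde\cL_S$ be the sum in \eqref{eq:LR} restricted to $|J|\le N$. Then
\begin{equation}
\label{eq:trunc}
|\cL_S-\widetilde\cL_S|\le\sum_{i>N}(2\theta n_0)^i\le N^{-N}.
\end{equation}
By Lemma~\ref{lem:marginal} with $B=\emptyset$, the function $\widetilde\cL_S$ has mean one under $P_*(\cdot\given\cE)$.

Given one parity example $(x,x_0)$, a \emph{trial} proceeds as follows.
\begin{enumerate}
\item Choose $i\in[N]$ uniformly, and then a uniform set $J$ of $i$ pool nodes. The probability of choosing $J$ is $p_J\ge1/(Nn_0^{|J|})$.
\item Let $v\in\{\pm1\}^N$ have independent fair coordinates in $t(J)$ and coordinates equal to $1$ elsewhere.
\item Draw $X$ from $P_*(\cdot\given\cE)$ conditioned on $Y_{\partial J}=vx$, where the product is coordinatewise.
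\item Accept $X$ with probability $\frac12\big(1+x_0\,a_J(X)/(\rho p_J)\big)$.
\end{enumerate}
Step~3 takes polynomial time. The $Y_k$ are independent fair signs and $\partial J\ne\emptyset$, so we draw every group except one member of $\partial J$, solve for that member, and then draw the remaining variables. Step~4 is well defined because
\begin{equation}
\label{eq:bounded}
\frac{|a_J|}{\rho p_J}\le\frac N\rho(2\theta n_0)^{|J|}\le1 .
\end{equation}

\begin{lemma}
\label{lem:trial}
A trial accepts with probability $1/2$. Given acceptance, $X$ has density $\widetilde\cL_S$ with respect to $P_*(\cdot\given\cE)$.
\end{lemma}

\begin{proof}
Given $(J,v)$, the vector $vx$ is uniform, and so is $Y_{\partial J}$ under $P_*(\cdot\given\cE)$. Therefore, before Step~4, $X$ has law $P_*(\cdot\given\cE)$ and is independent of $(J,v)$. Since $x=vY_{\partial J}$,
\[
\E[x_0\given X,J,v]=\rho\,\chi_S(v)\,\chi_S(Y_{\partial J}).
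\]
The shift $v$ supplies the indicator in \eqref{eq:LR}, because $\E[\chi_S(v)\given J]=\one[t(J)\cap S=\emptyset]$. Averaging over $v$ and $J$ shows that the acceptance probability given $X$ is $\widetilde\cL_S(X)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Draw the lists as in Lemma~\ref{lem:lists}. To produce a sample, draw $X$ from $P_*$. If $X\in\cE$, replace it by the first accepted output of a sequence of fresh trials. Give these samples to the learner, and read $S$ from the second layer of its output. Abort if a trial has $\partial J=\emptyset$ or if more than $N\cT$ trials are used.

For the analysis, put $\nu=\min(\theta^{40},1/(dN\cT))$. For a suitable $C$ we have $\theta^{20}\ge\gamma$, so $P_{S,\nu}\in\cP(d,M,\gamma)$ by Proposition~\ref{prop:member}. Suppose the lists are good. By Lemma~\ref{lem:trial} and \eqref{eq:trunc}, the samples are independent, and each is within total variation distance $N^{-N}+d\nu$ of $P_{S,\nu}$. The learner reads at most $\cT$ of them, so its success probability drops by at most $2/N$. The expected number of trials is at most $2\cT$, so the reduction aborts with probability at most $2/N$. It therefore succeeds with probability $2/3-O(1/N)\ge1/2$.
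\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Let $d=N^a$, where $a\ge\max(5,3C/\delta)$ is a fixed integer, $C$ is the constant of Theorem~\ref{thm:reduction}, and $N$ is large. Let $s$ be the largest even integer with $4s+11\le M$ and $s\le\log N$. Since $M\le a\log N$, we have $s=\Omega_\delta(M)$. For $\rho\in\{\frac12,1\}$,
\[
(\rho\,2^{-s}/N)^C\ge N^{-3C}\ge d^{-\delta}.
\]
Part (i) now follows from Theorem~\ref{thm:reduction} with $\rho=1/2$; it is trivial if the running time exceeds $N^{N-1}$.

For part (ii), take $\rho=1$, fix good lists, and put $\tau=\binom Ns^{-1/4}$. For a query $\psi$, define
\[
g(x)=\E\big[\psi(X)\,a_J(X)/p_J\given x\big],
\]
where the expectation is over Steps~1--3 of a trial. This function does not depend on $S$, and $|g|\le1$ by \eqref{eq:bounded}. The calculation in Lemma~\ref{lem:trial} shows that its Fourier coefficient at $S$ is
\[
\wh g(S)=\E[g(x)\chi_S(x)]=\E_*[\psi\cdot(\widetilde\cL_S-1)\given\cE].
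\]
Hence, for small enough $\nu>0$,
\[
|\E_{S,\nu}\psi-\E_*\psi|\le|\wh g(S)|+N^{-N}+2d\nu\le|\wh g(S)|+\tau/2 .
\]
By Parseval's identity, $\E_*\psi$ is a valid answer at any tolerance of at least $\tau$ for all but $4/\tau^2$ sets $S$. As in the proof of Theorem~\ref{thm:query}, an algorithm with $q$ queries succeeds for uniform $S$ with probability at most $(4q/\tau^2+1)/\binom Ns$. So $q\ge\binom Ns^{1/2}/8$. Finally, $\binom Ns\ge(N/s)^s=d^{\Omega_\delta(M)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We first show that the new statistics separate the two cases in the population.

\begin{lemma}
\label{lem:Gamma}
Let $i\in L_{j+1}$. If $k\in L_{j+1}\setminus\{i\}$, then $\Gamma_j(k,i,B)=0$ for every $B$. If $k\notin A_{j+1}$ and $I(X_k;X_i\given A_j)\ge\gamma$, then $\max_B|\Gamma_j(k,i,B)|\ge2^{-M}\gamma^4/16$.
\end{lemma}

\begin{proof}
Let $\zeta=\Cov(X_k,X_i\given A_j)$, so that $\Gamma_j(k,i,B)=\E[\zeta\prod_{w\in B}p_w]$. Given $A_j$, the nodes of $A_{j+1}$ are independent with means $p_w$. This proves the first claim.

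For the second, expand
\[
\E[X_k\given A_{j+1}]=\sum_{B\subset m_{j+1,k}}\alpha_B\prod_{w\in B}X_w,\qquad|\alpha_B|\le1 .
\]
By conditional independence,
\[
\zeta=(1-p_i^2)\,g,\qquad\text{where}\quad g=\sum_{B\ni i}\alpha_B\prod_{w\in B\setminus\{i\}}p_w .
\]
Thus $\zeta^2\le\zeta g$ pointwise. By \ref{A2} the sum has at most $2^M$ terms, so
\[
\E\zeta^2\le\E[\zeta g]\le2^M\max_B|\Gamma_j(k,i,B)|.
\]
Mutual information is the entropy of the product of the marginals minus the joint entropy. Applying \eqref{eq:cont} to the four cells, and then Jensen's inequality, gives
\[
\gamma\le I(X_k;X_i\given A_j)\le2\,\E\sqrt{|\zeta|}\le2(\E\zeta^2)^{1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha=(\gamma/2^M)^{C'}$ for a large constant $C'$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/2$ every empirical marginal of the first sample on at most $M+2$ variables is within $\ell_1$ distance $\alpha$ of the truth. Condition on this event. By \eqref{eq:cont}, every entropy and mutual information used by the algorithm has error less than $\gamma/2$.

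Suppose that $\wh A_j=A_j$. As long as $\wh m_{jk}\subsetneq m_{jk}$, conditions \ref{A3} and \ref{A4} show that the empirical maximizer lies in $m_{jk}\setminus\wh m_{jk}$ and has value above $\gamma$. Once $\wh m_{jk}=m_{jk}$, all empirical values are below $\gamma/2$. So PPS returns $m_{jk}$.

For each assignment $y$ of $m_{jw}$, with $\wh P$ the empirical law,
\[
P(y)|\wh p_w(y)-p_w(y)|\le|P(y)-\wh P(y)|+|\wh P(y)\wh p_w(y)-P(y)p_w(y)|.
\]
Summing over $y$ gives $\E|\wh p_w-p_w|\le2\alpha$. The integrand of \eqref{eq:Gamma} is $2$-Lipschitz in each $p_w$. So substituting $\wh p$ changes its mean by at most $4(M+2)\alpha<\omega/2$. The integrand is also bounded by $2$, and along the true layers there are at most $d^{M+O(1)}$ statistics. By Hoeffding's inequality for the second sample, with probability at least $1-\epsilon/2$ they all satisfy $|\wh\Gamma_j-\Gamma_j|<\omega$.

By Lemma~\ref{lem:Gamma}, members of $L_{j+1}$ then never mask one another. Suppose the scan accepts a node outside $L_{j+1}$, and let $k$ be the first such node. Its ancestor $i$ from \ref{A1} has $\wh h_i<\wh h_k$, so $i$ was reached earlier. At that point only members of $L_{j+1}$ had been accepted, so $i$ was unmasked and was accepted. But $\max_B|\Gamma_j(k,i,B)|\ge2\omega$ by Lemma~\ref{lem:Gamma}, so $i$ masked $k$. This is a contradiction.

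Hence $\wh L_{j+1}=L_{j+1}$, and each $i$ in this layer receives the parent set $m_{ji}=\pa(i)$. Induction on $j$ gives $\wh G=G$. The running time is dominated by the $d^{M+O(1)}$ sample averages in Step~3.
\end{proof}

\end{document}
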